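\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hz}{\widehat{\zeta}}

\begin{document}

\title{Short Proofs for Distributionally Robust Federated Learning with Multi-Source Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning with heterogeneous clients must hedge against errors in both the local distributions and the weights that mix them. Liu, Li, You, and Cherukuri proposed the algorithm BiDRO-FL for this task. They showed that its expected optimality gap after $T$ rounds is $\mathcal O(T^{-1/2}+\epsilon)$, where $\epsilon$ is the accuracy of an inner maximization. Their analysis compares the computed gradients with exact subgradients, and it uses the minimax theorem, Danskin's theorem, and four lemmas. We show that this comparison can be skipped. The value and gradient computed by a client define an affine function below its sampled robust loss, however inaccurate the inner solver is. The theorem then follows from one telescoping sum and one variance computation, with smaller constants and weaker hypotheses. We also prove the accompanying out-of-sample guarantee in a few lines.
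\end{abstract}

\section{Introduction}

A federated learning (FL) server fits one model to data that remain with several clients. Each client knows its own distribution only through a finite sample, and the proportions in which the clients will appear at deployment are unknown. Wasserstein distributionally robust optimization (DRO)~\cite{kuhn} protects against the first source of error, and agnostic FL~\cite{mohri} protects against the second.

Liu, Li, You, and Cherukuri~\cite{liu} treat both by optimizing against all mixtures of client-wise Wasserstein balls. They prove an out-of-sample bound~\cite[Theorem~5]{liu} and an $\mathcal O(T^{-1/2}+\epsilon)$ rate for their algorithm BiDRO-FL~\cite[Theorem~7]{liu}. The rate is our main subject. Its proof passes to a saddle-point gap and splits that gap into four terms. It then constructs exact subgradients by Danskin's theorem and separates each of two estimation errors into bias and noise. The gradient bias is controlled by assuming that the loss gradient is Lipschitz in the data. The same assumption appears in the earlier work~\cite{wang}, which states this rate for an update of the same form. A sequel~\cite{liu2} allows partial participation and several local steps, with the rate $\mathcal O(T^{-3/8}+\epsilon)$ for the modified algorithm.

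The standard alternative is the stochastic saddle-point analysis of Nemirovski, Juditsky, Lan, and Shapiro~\cite[Section~3]{njls}, applied to Group DRO in~\cite{zhang}. It handles both variables with one distance function, as we do. However, it assumes unbiased subgradients, which an inexact inner solver does not supply. It also controls the noise through an auxiliary sequence of iterates.

The closest precedents for our argument come from online learning. The telescoping estimate is that of online gradient descent~\cite{zinkevich}. Applying such an estimate to the sampled losses, and only then passing to their means, is the approach of Clarkson, Hazan, and Woodruff~\cite{chw}; see also~\cite{ssw}. A fixed primal comparison point is used for Group DRO in~\cite{soma}. That an approximate maximizer gives an approximate subgradient is classical, and saddle-point methods built on this fact are studied in~\cite{lps}. In adversarial training, Gao et al.~\cite{gao} likewise analyze the loss at whichever perturbation the attack returns.

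None of these ingredients is new. We combine them so that no gradient error has to be defined or estimated. The contributions are the following:
\begin{enumerate}
\item We give a short proof of the convergence theorem that needs no auxiliary lemma, minimax theorem, subdifferential calculus, or auxiliary iterates.
\item The proof removes the Lipschitz assumption on the gradient and lowers the constants. The resulting coefficient of $\epsilon$ is sharp.
\item We prove the out-of-sample theorem by averaging one pairwise inequality, without a separability lemma or the existence of worst-case distributions.
\end{enumerate}

\section{Problem Statement}

We use the setting and notation of~\cite{liu}. The model set $\X\subseteq\mathbb R^d$ and the data space $\Xi\subseteq\mathbb R^m$ are convex and compact, and the loss $\ell$ is continuous on $\X\times\Xi$. The norm $\|\cdot\|$ is Euclidean. We write $[n]:=\{1,\ldots,n\}$ for the clients and $\Delta_{n-1}$ for the probability simplex, with vertices $e_1,\ldots,e_n$. The diameters of $\X$ and $\Delta_{n-1}$ are $D_x$ and $D_\alpha$.

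\subsection{Within-client distributional ambiguity}
Client $i$ holds $N_i$ independent samples from an unknown distribution $\bbP_i$ on $\Xi$, and the $n$ datasets are independent. Let $\widehat\bbP_i$ be the empirical distribution of client $i$. Fix $p\in[1,\infty)$ and put $c(\zeta,\xi):=\|\zeta-\xi\|^p$. The Wasserstein distance is
\[
W_p(\bbQ,\bbQ'):=\inf_\gamma\Big(\int c\,\mathrm d\gamma\Big)^{1/p},
\]
where $\gamma$ ranges over the couplings of $\bbQ$ and $\bbQ'$. The local ambiguity set $\W_i$ consists of the distributions $\bbQ$ on $\Xi$ with $W_p(\bbQ,\widehat\bbP_i)\le\varepsilon_i$.

\subsection{Cross-client mixture uncertainty}
The model is deployed under $\bbP=\sum_i\alpha_i^\star\bbP_i$ for some unknown $\alpha^\star\in\Delta_{n-1}$. The global ambiguity set therefore admits every choice of weights:
\[
\W_{\mathrm G}:=\Big\{\sum_{i=1}^n\alpha_i\bbQ_i:\ \alpha\in\Delta_{n-1},\ \bbQ_i\in\W_i\Big\}.
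\]

\subsection{Problem formulation}
The robust problem is
\begin{equation}\label{eq:dro}
\widehat J^\star:=\inf_{x\in\X}\sup_{\bbQ\in\W_{\mathrm G}}\E_\bbQ[\ell(x,\xi)].
\end{equation}
Let $\widehat x^\star$ be an optimizer, with true cost $J:=\E_\bbP[\ell(\widehat x^\star,\xi)]$. The two theorems of~\cite{liu} answer the following questions:
\begin{enumerate}
\item \textbf{Statistical accuracy:} How far is $J$ from $\widehat J^\star$?
\item \textbf{Convergence:} How fast does BiDRO-FL solve the penalized form of~\eqref{eq:dro}?
\end{enumerate}
We treat them in this order. The two proofs are independent.

\section{Out-of-Sample Performance Guarantees}

\subsection{Coverage of the local ambiguity sets}
Given $\beta_i\in(0,1)$, we allow any deterministic radii such that
\begin{equation}\label{eq:coverage}
\Pr\{W_p(\bbP_i,\widehat\bbP_i)\le\varepsilon_i\}\ge1-\beta_i,\qquad i\in[n].
\end{equation}
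The radii in~\cite{liu} are taken from~\cite[Proposition~4.2]{boskos}. That result gives constants $c_1,c_2$, depending only on $p$ and $m$, for which~\eqref{eq:coverage} holds with
\[
\varepsilon_i=\begin{cases}
R\,u_i^{1/\max\{2p,m\}},&p\ne m/2,\\
R\,[h^{-1}(u_i)]^{1/p},&p=m/2.
\end{cases}
\]
Here $u_i:=\ln(c_1/\beta_i)/(c_2N_i)$, $h(s):=s^2/\ln^2(2+1/s)$, and $R$ is half the $\ell_\infty$-diameter of $\Xi$. This formula plays no further role.

\subsection{Performance under the true distribution}

\begin{assumption}\label{ass:oos}
For all $i,j\in[n]$, $W_p(\bbP_i,\bbP_j)\le\delta$. For all $x\in\X$, the function $\ell(x,\cdot)$ is $L_\xi$-Lipschitz.
\end{assumption}

\begin{theorem}[Out-of-Sample Performance]\label{thm:oos}
Suppose that Assumption~\ref{ass:oos} and~\eqref{eq:coverage} hold, and put $r:=\max_i\varepsilon_i$. With probability at least $\prod_i(1-\beta_i)$,
\[
\widehat J^\star-L_\xi(2r+\delta)\le J\le\widehat J^\star.
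\]
\end{theorem}

\begin{proof}
By independence, the event that $\bbP_i\in\W_i$ for all $i$ has at least the stated probability. On this event $\bbP\in\W_{\mathrm G}$, so $J\le\widehat J^\star$.

Write $v(\bbQ):=\E_\bbQ[\ell(\widehat x^\star,\xi)]$. For every coupling $\gamma$ of $\bbQ$ and $\bbQ'$, the Lipschitz property and Jensen's inequality give
\begin{align*}
v(\bbQ)-v(\bbQ')&\le L_\xi\int\|\zeta-\xi\|\,\mathrm d\gamma\\
&\le L_\xi\Big(\int c\,\mathrm d\gamma\Big)^{1/p}.
\end{align*}
Hence $v(\bbQ)-v(\bbQ')\le L_\xi W_p(\bbQ,\bbQ')$. Now take any $\bbQ=\sum_i\alpha_i\bbQ_i\in\W_{\mathrm G}$. On the same event, applying this bound along the chain $\bbQ_i,\widehat\bbP_i,\bbP_i,\bbP_j$ yields
\[
v(\bbQ_i)-v(\bbP_j)\le L_\xi(r+r+\delta),\qquad i,j\in[n].
\]
Multiply by $\alpha_i\alpha_j^\star$ and sum over $i,j$ to get $v(\bbQ)-J\le L_\xi(2r+\delta)$. The supremum over $\bbQ$ gives the claim.
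\end{proof}

\section{Penalized Formulation and Algorithm}

BiDRO-FL addresses the Lagrangian form of~\eqref{eq:dro}, in which penalties $\rho_i>0$ take the place of the radii~\cite{liu,sinha}. Define
\begin{align*}
\phi_i(x,\zeta,\xi)&:=\ell(x,\xi)-\rho_ic(\zeta,\xi),\\
f_i(x,\zeta)&:=\max_{\xi\in\Xi}\phi_i(x,\zeta,\xi),\\
F_i(x)&:=\E_{\zeta\sim\widehat\bbP_i}[f_i(x,\zeta)],
\end{align*}
and $F(x,\alpha):=\sum_i\alpha_iF_i(x)$. The objective to be minimized over $\X$ is
\[
\Phi(x):=\sup_{\alpha\in\Delta_{n-1}}F(x,\alpha)=\max_{j\in[n]}F_j(x).
\]

From now on the datasets are fixed, and expectations refer to the randomness of the algorithm. It starts from $x_1\in\X$ and $\alpha_1\in\Delta_{n-1}$. Let $\mathcal F_t$ be the history before round $t$, which determines $x_t$ and $\alpha_t$. In round $t$, client $i$ draws a sample $\hz_{i,t}$ whose law given $\mathcal F_t$ is $\widehat\bbP_i$. It finds a point $z_{i,t}\in\Xi$ within distance $\epsilon$ of a maximizer of $\phi_i(x_t,\hz_{i,t},\cdot)$ and computes
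\[
g_{i,t}^x:=\nabla_x\ell(x_t,z_{i,t}),\qquad
g_{i,t}^\alpha:=\phi_i(x_t,\hz_{i,t},z_{i,t}).
\]
The client returns $g_{i,t}^\alpha$ and the local model $x_t-\eta_xg_{i,t}^x$. The server projects the $\alpha_t$-weighted average of these models onto $\X$ and takes an ascent step in the weights. With $g_t^x:=\sum_i\alpha_{i,t}g_{i,t}^x$ and $g_t^\alpha:=(g_{i,t}^\alpha)_{i\in[n]}$, one round is thus
\begin{equation}\label{eq:update}
\begin{aligned}
x_{t+1}&=\operatorname{Proj}_\X(x_t-\eta_xg_t^x),\\
\alpha_{t+1}&=\operatorname{Proj}_{\Delta_{n-1}}(\alpha_t+\eta_\alpha g_t^\alpha),
\end{aligned}
\end{equation}
where the projections are Euclidean. The output is $\overline x_T:=\frac1T\sum_{t=1}^Tx_t$.

\section{Convergence Analysis}

We need only the following part of~\cite[Assumption~2]{liu}.

\begin{assumption}\label{ass:main}
The loss has these two properties.
\begin{enumerate}
\item[(i)] For each $\xi\in\Xi$, the function $\ell(\cdot,\xi)$ is convex and differentiable on $\X$, with $|\ell|\le B_1$ and $\|\nabla_x\ell\|\le B_2$.
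\item[(ii)] For all $i\in[n]$ and $(x,\zeta)\in\X\times\Xi$, the function $\phi_i(x,\zeta,\cdot)$ is $L_\xi^c$-Lipschitz.
\end{enumerate}
\end{assumption}

Put $C_i:=B_1+\rho_i\max_{\Xi\times\Xi}c$, which bounds both $|\phi_i|$ and $|f_i|$, and let
\[
C:=\Big(\sum_{i=1}^nC_i^2\Big)^{1/2},\qquad
K:=\frac{D_x^2+D_\alpha^2+B_2^2+C^2}{2}.
\]

\begin{theorem}[Convergence of BiDRO-FL]\label{thm:main}
Under Assumption~\ref{ass:main}, the step sizes $\eta_x=\eta_\alpha=1/\sqrt T$ give
\begin{equation}\label{eq:rate}
\E\Big[\Phi(\overline x_T)-\inf_{x\in\X}\Phi(x)\Big]\le\frac{K+C}{\sqrt T}+L_\xi^c\epsilon.
\end{equation}
\end{theorem}

\begin{proof}
Fix a deterministic $x\in\X$ and write $\eta:=1/\sqrt T$.

\emph{Step 1: Client outputs.}
The convex function $\phi_i(\cdot,\hz_{i,t},z_{i,t})$ has value $g_{i,t}^\alpha$ and gradient $g_{i,t}^x$ at $x_t$. It lies above its tangent and below $f_i(\cdot,\hz_{i,t})$, so
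\[
g_{i,t}^\alpha+\langle g_{i,t}^x,x-x_t\rangle\le f_i(x,\hz_{i,t}).
\]
Averaging with the weights $\alpha_{i,t}$ gives
\begin{equation}\label{eq:tangent}
\langle g_t^\alpha,\alpha_t\rangle+\langle g_t^x,x-x_t\rangle
\le Y_t:=\sum_{i=1}^n\alpha_{i,t}f_i(x,\hz_{i,t}).
\end{equation}
Since $z_{j,t}$ is within $\epsilon$ of a maximizer, Assumption~\ref{ass:main}(ii) also gives
\begin{equation}\label{eq:value}
g_{j,t}^\alpha\ge f_j(x_t,\hz_{j,t})-L_\xi^c\epsilon,\qquad j\in[n].
\end{equation}

\emph{Step 2: Telescoping.}
For $j\in[n]$, let $V_t:=\|x_t-x\|^2+\|\alpha_t-e_j\|^2$. The projections in~\eqref{eq:update} are nonexpansive, $\|g_t^x\|\le B_2$, and $\|g_t^\alpha\|\le C$. Expanding the squares and then using~\eqref{eq:tangent} and~\eqref{eq:value}, we get
\begin{align*}
&V_{t+1}-V_t-\eta^2(B_2^2+C^2)\\
&\quad\le2\eta\big(\langle g_t^\alpha,\alpha_t\rangle+\langle g_t^x,x-x_t\rangle-g_{j,t}^\alpha\big)\\
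&\quad\le2\eta\big(Y_t-f_j(x_t,\hz_{j,t})+L_\xi^c\epsilon\big).
\end{align*}
Sum over $t$ and divide by $2\eta$. Since $V_1\le D_x^2+D_\alpha^2$ and $V_{T+1}\ge0$, every sample path satisfies, for all $j\in[n]$,
\begin{equation}\label{eq:path}
\sum_{t=1}^Tf_j(x_t,\hz_{j,t})\le\sum_{t=1}^TY_t+K\sqrt T+TL_\xi^c\epsilon.
\end{equation}

\emph{Step 3: Expectation.}
Define $S\in\mathbb R^n$ by
\[
S_j:=\sum_{t=1}^T\big(F_j(x_t)-f_j(x_t,\hz_{j,t})\big).
\]
The function $F_j$ is an average of maxima of convex functions, so it is convex and $TF_j(\overline x_T)\le\sum_tF_j(x_t)$. Add $S_j\le\|S\|$ to~\eqref{eq:path} and maximize over $j$ to obtain
\begin{equation}\label{eq:final}
T\Phi(\overline x_T)\le\sum_{t=1}^TY_t+\|S\|+K\sqrt T+TL_\xi^c\epsilon.
\end{equation}
Here $\E[Y_t\mid\mathcal F_t]=F(x,\alpha_t)\le\Phi(x)$. Given $\mathcal F_t$, the $t$-th summand of $S_j$ has mean zero and variance at most $C_j^2$, and the earlier summands are known. The summands are therefore orthogonal, and
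\[
(\E\|S\|)^2\le\sum_{j=1}^n\E[S_j^2]\le TC^2.
\]
Take expectations in~\eqref{eq:final}, divide by $T$, and take the infimum over $x$.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~7]{liu}. The explicit bound reached there is
\begin{equation}\label{eq:old}
\frac{K+2\sum_iC_i+2D_xB_2}{\sqrt T}+(nL_\xi^c+D_xL_{x\xi})\epsilon,
\end{equation}
where $L_{x\xi}$ is an assumed Lipschitz constant of $\nabla_x\ell(x,\cdot)$. Since $C\le\sum_iC_i$, each term of~\eqref{eq:rate} is at most its counterpart in~\eqref{eq:old}.

The saving comes from using convexity before taking expectations. Inequality~\eqref{eq:tangent} holds for arbitrary $z_{i,t}$, and~\eqref{eq:path} contains no gradients at all. We therefore never identify a subgradient of $F$, and we estimate neither the bias nor the noise of $g_t^x$. The one remaining noise term, $\|S\|$, accounts for the fact that the worst client at $\overline x_T$ is random.

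\begin{remark}[Saddle-point gap]
The proof in~\cite{liu} also bounds $\E[\Phi(\overline x_T)-\inf_xF(x,\overline\alpha)]$, where $\overline\alpha:=\frac1T\sum_t\alpha_t$, although the theorem there does not state this. It can be recovered as follows. Let $A_t(x)$ be the left side of~\eqref{eq:tangent}. The derivation of~\eqref{eq:final} works for all $x$ at once with $A_t(x)$ in place of $Y_t$. Let $\overline A_t$ be the affine function whose coefficients are the conditional means of those of $A_t$ given $\mathcal F_t$. By~\eqref{eq:tangent} and continuity, $\overline A_t\le F(\cdot,\alpha_t)$ on $\X$ almost surely. With the affine function $H:=\sum_t(A_t-\overline A_t)$, we get, for all $x\in\X$,
\[
\sum_{t=1}^TA_t(x)\le TF(x,\overline\alpha)+H(x_1)+D_x\|\nabla H\|.
\]
Now $\E[H(x_1)]=0$, and orthogonality gives $\E\|\nabla H\|\le B_2\sqrt T$ as in Step~3. The expected saddle-point gap is thus at most the right side of~\eqref{eq:rate} plus $D_xB_2/\sqrt T$, which is still at most~\eqref{eq:old}.
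\end{remark}

\section{Example}

The following instance shows that the term $L_\xi^c\epsilon$ in~\eqref{eq:rate} is sharp. Let $n=p=1$, $\X=[0,1]$, $\Xi=[0,\epsilon]$, $\ell(x,\xi)=x\xi$, and $\rho_1=\rho\in(0,1)$, and let $\widehat\bbP_1$ be the point mass at $0$. Assumption~\ref{ass:main} holds with $L_\xi^c=1+\rho$, and $\Phi(x)=\epsilon\max\{x-\rho,0\}$.

The inner solver may always return $z_{1,t}=0$, since this point is within $\epsilon$ of all of $\Xi$. Then $g_t^x=0$, and the iterates never leave the starting point $x_1=1$. The optimality gap equals
\[
(1-\rho)\epsilon=\frac{1-\rho}{1+\rho}\,L_\xi^c\epsilon
\]
for every $T$. Letting $T\to\infty$ and then $\rho\to0$ shows that $L_\xi^c\epsilon$ cannot be multiplied by any universal constant smaller than one.

\section{Conclusion}

We have reproved both theorems of~\cite{liu} by direct arguments. The out-of-sample bound is an average of pairwise Lipschitz estimates. The convergence rate follows from a tangent inequality, a telescoping sum, and a variance bound, with no regularity of the gradient in the data. A natural next question is whether the same approach shortens the analysis of algorithms with partial participation and several local steps~\cite{liu2}.

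\end{document}
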